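\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\KL}{\operatorname{KL}}

\title{Quasi-Polynomial Approximate Decompositions\\ of Piecewise Linear Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Brandenburg, Grillo and Hertrich asked whether a continuous piecewise linear (CPWL) function with few pieces is a difference of two convex CPWL functions with few pieces. The known general constructions are exponential in the dimension or in the number of pieces. We show that this exponential cost disappears if the decomposition may fail on a small set. For every CPWL function $f$ with $q$ convex pieces, in any dimension, and every Gaussian measure, there are convex CPWL functions $g,h$ with $\exp(\log^{O(1)}(q/\eps))$ pieces such that $f=g-h$ outside a set of measure $\eps$. The underlying geometric theorem says that every convex partition is refined, up to measure $\eps$, by a regular polyhedral complex of quasi-polynomial size. Its proof combines logistic regression, Talagrand's transportation inequality, and a new bound on the Gaussian mass near the boundary of a polyhedron of small measure. We also prove that quasi-polynomial cannot be replaced by polynomial.
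\end{abstract}
\maketitle

\section{Introduction}

Convex continuous piecewise linear (CPWL) functions are simply maxima of finitely many affine functions. A general CPWL function $f\colon\R^d\to\R$ is a difference $g-h$ of two such maxima \cite{KS}. This form is the input to DC programming \cite{LP}, and it is used as a model class in piecewise linear regression and approximation \cite{SGKS,KaLi,KaLe}. Its usefulness depends on how many pieces $g$ and $h$ need.

Brandenburg, Grillo and Hertrich \cite{BGH} developed a polyhedral theory of these decompositions. In particular, if $f$ is compatible with a \emph{regular} polyhedral complex with $N$ regions, then $N$ pieces suffice for $g$ and $h$ \cite[Lemma~8.4]{BGH}. But the pieces of $f$ need not form a regular complex. The main open question of \cite[Problem~9.1]{BGH} is whether a function with $q$ pieces always has a decomposition of size polynomial in $q$ and $d$. The published general bounds, such as $q^{2d+1}$ \cite{HBDS}, are exponential in $d$ or in $q$.

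When $g-h$ is used as a model, it only has to agree with $f$ on most inputs. This relaxation does not rescue the usual construction, which extends all breakpoints to hyperplanes. Already for the maximum of $q$ independent standard Gaussian variables, that construction produces $q!$ equally likely regions. We are therefore led to the following question.

\begin{problem}\label{prob}
Let $f$ be a CPWL function with $q$ pieces. How many pieces do convex CPWL functions $g,h$ need if $f=g-h$ is required to hold with probability $1-\eps$?
\end{problem}

\subsection{Our Contributions}

For Gaussian inputs we show that the answer is at most quasi-polynomial, independently of the dimension, and that it is not polynomial. We say that $f$ has \emph{$q$ convex pieces} if it is affine on each part of a partition of $\R^d$ into $q$ convex sets. The parts need not meet face to face, so this includes all functions with $q$ pieces in the sense of \cite{BGH}.

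\subsubsection*{Quasi-Polynomial Decompositions.}
Our main result is the following.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $q\geq2$ and $0<\eps\leq\frac12$, let $f\colon\R^d\to\R$ be a CPWL function with $q$ convex pieces, and let $\gamma$ be a nondegenerate Gaussian measure on $\R^d$. Then there are convex CPWL functions $g,h$ with at most
\[
\exp\bigl(\log^C(q/\eps)\bigr)
\]
pieces each such that $\gamma(\{f\neq g-h\})\leq\eps$.
\end{theorem}

The bound involves neither $d$, nor the slopes of $f$, nor the shapes of its pieces. Outside the exceptional set the decomposition is exact. Because the bound is also quasi-polynomial in $1/\eps$, it transfers to other measures, including the volume in a Euclidean ball. It also gives approximation in $L^2$ (Corollary~\ref{cor:other}).

\subsubsection*{Regular Refinements.}
Theorem~\ref{thm:main} follows from a statement about partitions alone. It says that the regularity assumption of \cite{BGH} can always be met at quasi-polynomial cost, up to a small exceptional set.

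\begin{theorem}\label{thm:partition}
Let $q,\eps,\gamma$ be as above and let $P_1,\dots,P_q$ be a convex partition of $\R^d$. There are $N\leq\exp(\log^C(q/\eps))$ affine functions $\ell_1,\dots,\ell_N$ and a map $\pi\colon[N]\to[q]$ such that, for all $x$ outside a set of measure at most $\eps$, the maximum of the $\ell_a(x)$ is attained by a unique index $a$, and $x\in P_{\pi(a)}$.
\end{theorem}

\subsubsection*{A Superpolynomial Lower Bound.}
No bound of the form $C(d,\eps)\,q^{O(1)}$ is possible.

\begin{theorem}\label{thm:lower}
For every $a>0$ there are $d$ and $\eps>0$ such that the following holds for arbitrarily large $q$. There is a CPWL function $f\colon\R^d\to\R$ with at most $q$ convex pieces such that, whenever convex CPWL functions $g,h$ satisfy $f=g-h$ outside a set of standard Gaussian measure $\eps$, one of them has more than $q^a$ pieces.
\end{theorem}

\subsubsection*{Techniques.}
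We locate a random point $X$ in the partition by repeatedly asking which of several affine functions is largest at $X$. Each round reveals information about the part containing $X$, and consists of two queries.

The first query comes from logistic regression. It need not identify the right part. Its purpose is to move the centroid of the conditional distribution onto the centroid of a convex subset of \emph{some} part. The second query computes a sparse approximate projection of $X$ onto that part. The displacement of this projection correlates with the normal of the hyperplane that separates it from the true part. Since the centroids agree, we can arrange that it has almost no correlation with the normal belonging to an independently chosen part. This difference is the information we gain (Section~\ref{sec:queries}).

A sparse projection is accurate enough only if points keep some distance from the boundary of their part. In Section~\ref{sec:cores} we prove that they do, apart from few directions, even though the parts have small measure.

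\subsubsection*{Limitations.}
We treat the approximate problem, and do not settle the exact question of \cite{BGH} for polyhedral complexes. The pieces in Theorem~\ref{thm:lower} are convex but do not meet face to face. Our exponent is large: the proof gives $\log N=O(\log^{174}(q/\eps))$, and we have not optimized it. The proof does not cover arbitrary log-concave measures.

\subsection{Further Related Work}

Exact decompositions are studied in \cite{KS,HBDS,TW,BGH}. Regular complexes are the same as power diagrams \cite{Aur}, and trees of our hard queries are closely related to the recursively regular subdivisions of Jaume and Rote \cite{JR}.

The closest precedent for Theorem~\ref{thm:partition} that we know is Boolean. Ehrenfeucht and Haussler \cite{EH} showed that if a Boolean function and its negation have small disjunctive normal forms, then it has a decision tree of quasi-polynomial size. Their proof uses that a large subcube fixes few coordinates. A large convex set can have many independent facets, so we need a different argument. Measuring the progress of a tree by an entropy is familiar from boosting \cite{KM}.

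A polyhedron with $n$ facets has Gaussian surface area $O(\sqrt{\log n})$ by a theorem of Nazarov, see \cite{KOS}, and total convex influence $O(\log n)$ by De, Nadimpalli and Servedio \cite{DNS}. Theorem~\ref{thm:influence} bounds the latter quantity \emph{relative to the measure of the polyhedron}. In this respect it resembles the satisfiability coding lemma \cite{PPZ}.

The lower bound uses Savick\'y's separation of subcube partitions from decision trees \cite{Sav}, boxes in the style of lower bounds for binary space partitions \cite{PY}, and a variant of the covering property of Macbeath regions \cite{ELR}.

\section{Preliminaries}

Logarithms are natural and $[n]=\{1,\dots,n\}$. We write $|\cdot|$ for the Euclidean norm and $\Pi_V$ for the orthogonal projection onto a subspace $V$. Until Section~\ref{sec:lower}, the letters $c,C$ denote positive absolute constants that may change from line to line. By affine invariance, we take $\gamma$ to be the standard Gaussian measure.

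\subsection{Convex Partitions}
A \emph{convex partition} consists of closed convex sets $P_1,\dots,P_q$ that cover $\R^d$ and have nonempty, pairwise disjoint interiors. Separating $P_j$ from each other part shows that it is a polyhedron defined by at most $q-1$ inequalities. We write $J=J(x)$ for the index of the part containing $x$, which is defined almost everywhere.

\subsection{Log-Concave Measures}
Linear images of log-concave measures are log-concave. The next fact follows from the standard estimates in \cite[Section~5]{LV}.

\begin{fact}\label{fact:1d}
There is an absolute constant $c_0\in(0,1)$ such that every log-concave real random variable $\zeta$ with standard deviation $s>0$ satisfies
\[
\Pr[\zeta\leq\E\zeta-c_0s]\geq c_0,\qquad
\E e^{c_0|\zeta-\E\zeta|/s}\leq2,\qquad
c_0\,\E\zeta^2\leq(\E|\zeta|)^2 .
\]
\end{fact}

We call a probability measure \emph{admissible} if it has a log-concave density with respect to $\gamma$. Such measures satisfy Gaussian concentration and Talagrand's inequality \cite{Tal,CE,Led}. Here $\KL$ denotes relative entropy.

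\begin{fact}\label{fact:adm}
Let $\nu$ be admissible and $X\sim\nu$. For $|r|\leq1$, the variable $\inner{r,X-\E X}$ has variance at most $1$, and its absolute value exceeds $t$ with probability at most $2e^{-t^2/2}$. For every probability measure $\rho$ there is a coupling of $X$ with $W\sim\rho$ such that $\E|X-W|^2\leq2\KL(\rho\|\nu)$.
\end{fact}

For a full-dimensional polyhedron $P$, let $\gamma_P$ be $\gamma$ conditioned on $P$, and let $m$ and $\Sigma$ be its mean and covariance. The \emph{thin space} of $P$ is the span $V$ of the eigenvectors of $\Sigma$ with eigenvalue less than $1/4$. Thus $|\Sigma^{1/2}u|\geq\frac12\dist(u,V)$ for all $u$.

\begin{lemma}\label{lem:moments}
Suppose that $\gamma(P)\geq e^{-L}$.
\begin{enumerate}
\item[(a)] We have $|m|^2\leq2L$ and $\dim V\leq4L$, and all eigenvalues of $\Sigma$ are at least $e^{-2L-1}$.
\item[(b)] An affine function $\ell\leq0$ on $P$ with gradient $u$ satisfies $\ell(m)\leq-c_0|\Sigma^{1/2}u|$.
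\item[(c)] If the $u_i$ are the outer unit normals of the facets of $P$, there are $a_i\geq0$ with
\[
-m=\sum_ia_iu_i\qquad\text{and}\qquad\sum_ia_i\dist(u_i,V)\leq\frac2{c_0}(d-\tr\Sigma).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Among measures with given mean and covariance, the Gaussian has the largest entropy. Hence, summing over the eigenvalues $\lambda$ of $\Sigma$,
\[
L\geq\KL(\gamma_P\|\gamma)\geq\tfrac12|m|^2+\tfrac12\sum_\lambda(\lambda-1-\log\lambda).
\]
Each summand $\lambda-1-\log\lambda$ is nonnegative, and it exceeds $1/2$ when $\lambda<1/4$. This gives (a). Part (b) follows from the first inequality of Fact~\ref{fact:1d}, applied to $-\ell$.

For (c), let the $i$-th facet lie in $\inner{u_i,x}=t_i$, and let $a_i$ be its Gaussian surface measure divided by $\gamma(P)$. The divergence theorem for constant vector fields gives $-m=\sum a_iu_i$. For the field $x-m$ it gives $d-\tr\Sigma=\sum a_i(t_i-\inner{u_i,m})$. Now apply (b).
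\end{proof}

\subsection{Queries and Information}
A \emph{query} of size $n$ is a list of affine functions $\ell_1,\dots,\ell_n$. On input $x$, a \emph{hard} query returns the first index maximizing $\ell_a(x)$. A \emph{soft} query returns $a$ with probability $e^{\ell_a(x)}/\sum_be^{\ell_b(x)}$. In both cases the probability of a given answer is a log-concave function of $x$. Consequently, \emph{conditioning an admissible measure on an answer gives an admissible measure}. A \emph{query tree} asks queries adaptively and outputs the label of the leaf it reaches.

\begin{lemma}\label{lem:flatten}
If a query tree with $N$ leaves outputs $J(X)$ with probability at least $1-\eps/2$ for $X\sim\gamma$, then the conclusion of Theorem~\ref{thm:partition} holds with at most $N$ affine functions.
\end{lemma}

\begin{proof}
A soft query is simulated by the hard query obtained by adding independent standard Gumbel variables to its functions. Fix these variables so that the error probability does not increase, and delete repeated functions within each query. Ties now have measure zero.

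Assign to each leaf the function $\sum_t\delta^t\ell^{(t)}$, where $\ell^{(t)}$ is the function selected at depth $t$ on the path to it. Let $x$ have no ties. The function of the leaf reached by $x$ exceeds that of any other leaf by $\kappa\delta^t+O(\delta^{t+1})$ at $x$, where $t$ is the depth at which the two paths separate and $\kappa>0$. So this leaf is the unique maximizer for all small $\delta$. Choose $\delta$ so that this holds outside a set of measure $\eps/2$.
\end{proof}

We write $H$ for Shannon entropy and $I$ for mutual information. We detect information by comparing a joint distribution with the product of its marginals.

\begin{lemma}\label{lem:test}
Let $J,Y$ take finitely many values, and let $J^*$ be a copy of $J$ independent of $Y$. If $F(J,Y)$ and $F(J^*,Y)$ have second moments at most $M^2$, then
\[
|\E F(J,Y)-\E F(J^*,Y)|\leq2M\sqrt{I(J;Y)}.
\]
\end{lemma}

\begin{proof}
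Let $p,p^*$ be the two laws. Write $p-p^*=(\sqrt p-\sqrt{p^*})(\sqrt p+\sqrt{p^*})$, apply Cauchy--Schwarz, and use $\sum(\sqrt p-\sqrt{p^*})^2\leq\KL(p\|p^*)=I(J;Y)$.
\end{proof}

\section{Cores of Polyhedra}\label{sec:cores}

In this section we cover almost all of the Gaussian mass by convex sets that stay away from the boundaries of the partition. The main step is a bound on how fast the measure of a polyhedron changes under dilation. We begin with an observation from linear algebra.

\begin{lemma}\label{lem:span}
Let $u_1,\dots,u_n\in\R^d$ and let $V$ be a subspace of dimension at most $k$. There is a subspace $E$ spanned by at most $k$ of the $u_i$ such that $\dist(u_i,E)\leq(k+1)\dist(u_i,V)$ for all $i$.
\end{lemma}

\begin{proof}
For $\xi>0$ put $\delta_i=\dist(u_i,V)+\xi$ and $v_i=\Pi_Vu_i/\delta_i$. Among the $v_i$, choose a basis $(v_l)_{l\in B}$ of their span with maximal volume. By Cramer's rule, $v_i=\sum_{l\in B}c_{il}v_l$ with $|c_{il}|\leq1$. The vector $u_i/\delta_i-\sum_{l\in B}c_{il}u_l/\delta_l$ is orthogonal to $V$, so its norm is at most $k+1$. Thus the $u_l$ with $l\in B$ span a space within distance $(k+1)\delta_i$ of $u_i$. Some $B$ occurs for arbitrarily small $\xi$.
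\end{proof}

\begin{theorem}\label{thm:influence}
Let $L\geq1$, and let $P$ be a polyhedron with at most $e^L$ facets and $\gamma(P)\geq e^{-L}$. For $X\sim\gamma_P$ we have $d-\E|X|^2\leq CL^5$.
\end{theorem}

\begin{proof}
Put $\kappa=d-\E|X|^2$ and assume $\kappa>0$. Directions orthogonal to all facet normals do not contribute to $\kappa$, so we may assume $d\leq e^L$.

Let $0<\sigma\leq\frac12$ and $\alpha=\sqrt{1-\sigma^2}$. Take independent standard Gaussian vectors $Z,G$ and condition on the event that $X=\alpha Z+\sigma G$ lies in $P$. The vector $X'=\sigma Z-\alpha G$ remains standard Gaussian and independent of $X$. Since $Z=\alpha X+\sigma X'$ and $G=\sigma X-\alpha X'$,
\begin{equation}\label{eq:zoom}
-\E\inner{Z,G}=\alpha\sigma\kappa\qquad\text{and}\qquad d-\E|G|^2=\sigma^2\kappa .
\end{equation}
We will bound the first quantity in terms of the second, and exploit the different powers of $\sigma$.

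Given $Z$, the vector $G$ has law $\gamma_{P_Z}$, where $P_Z=(P-\alpha Z)/\sigma$ has the same facet normals $u_i$ as $P$. Let $m_Z,\Sigma_Z,V_Z$ be its mean, covariance and thin space. The density of $Z$ with respect to $\gamma$ is $\gamma(P_Z)/\gamma(P)$, so
\begin{equation}\label{eq:tail}
\Pr[\gamma(P_Z)<e^{-L-t}]\leq e^{-t}\qquad(t\geq0).
\end{equation}
By Lemma~\ref{lem:moments}(a), this implies $\E|m_Z|^2\leq2(L+1)\leq4L$. The variable $T_Z=d-\tr\Sigma_Z$ is nonnegative by Lemma~\ref{lem:moments}(c), and \eqref{eq:zoom} gives
\begin{equation}\label{eq:TZ}
\E T_Z\leq\sigma^2\kappa+4L .
\end{equation}

Let $k=\lfloor16L\rfloor$. Call $Z$ \emph{typical} if $\gamma(P_Z)\geq e^{-4L}$ and $|\Pi_FZ|\leq12L$ for every nonzero subspace $F$ spanned by at most $k+1$ facet normals. There are at most $e^{17L^2}$ such subspaces. Under $\gamma$, each violates the bound with probability at most $e^{-24L^2}$, and the density of $Z$ is at most $e^L$. Together with \eqref{eq:tail}, this shows that $Z$ is atypical with probability at most $2e^{-3L}$. As $\E|Z|^2|G|^2\leq e^Ld^2\leq e^{3L}$, the atypical $Z$ contribute at most $\sqrt2$ to $-\E\inner{Z,G}$.

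For typical $Z$ we have $\dim V_Z\leq k$ and $|m_Z|\leq\sqrt{8L}$. Take $E$ from Lemma~\ref{lem:span} for $V_Z$, and take the $a_i$ from Lemma~\ref{lem:moments}(c) for $P_Z$. Since $\Pi_{E^\perp}u_i$ lies in $E+\R u_i$,
\begin{align*}
-\inner{Z,m_Z}&=-\inner{\Pi_EZ,m_Z}+\sum_ia_i\inner{Z,\Pi_{E^\perp}u_i}\\
&\leq12L\Bigl(|m_Z|+\sum_ia_i\dist(u_i,E)\Bigr)\leq CL^{3/2}+CL^2T_Z .
\end{align*}
Taking expectations and using \eqref{eq:zoom} and \eqref{eq:TZ}, we get $\alpha\sigma\kappa\leq C_1L^2(\sigma^2\kappa+L)$ with an absolute constant $C_1\geq1$. Choose $\sigma=1/(4C_1L^2)$. Since $\alpha\geq\frac12$, it follows that $\kappa\leq16C_1^2L^5$.
\end{proof}

\begin{corollary}\label{cor:core}
Let $P$ be as in Theorem~\ref{thm:influence}, let $m$ be the mean of $\gamma_P$, and let $s=cL^{-5}$ for a sufficiently small absolute constant $c$. Then the \emph{core} $m+(1-s)(P-m)$ has measure at least $\gamma(P)/2$.
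\end{corollary}

\begin{proof}
Put $P(\lambda)=m+\lambda(P-m)$ and $\Gamma(\lambda)=\gamma(P(\lambda))$. Change variables to $P$ and differentiate. With $X_\lambda\sim\gamma_{P(\lambda)}$, this gives
\[
\lambda\Gamma'(\lambda)/\Gamma(\lambda)=d-\E|X_\lambda|^2+\inner{\E X_\lambda,m}.
\]
As long as $\Gamma(\lambda)\geq\Gamma(1)/2$, the right side is at most $CL^5$, by Theorem~\ref{thm:influence} and Lemma~\ref{lem:moments}(a) with $L+1$ in place of $L$. Integrating downward from $\lambda=1$ proves the claim.
\end{proof}

A single core misses up to half of the mass. We cover the rest by iterating. From now on we fix a convex partition $P_1,\dots,P_q$ and set
\begin{equation}\label{eq:param}
t=\lceil C_2\log(q/\eps)\rceil,\qquad L=2(t+2)\log(q+t).
\end{equation}
We take the absolute constant $C_2$ so large that $203L2^{-t}\leq\eps/2$, and so that $L$ exceeds any absolute constant needed below. Note that $L=O(\log^2(q/\eps))$.

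\begin{proposition}\label{prop:cores}
There are $\eta\geq cL^{-5}$ and pairwise disjoint convex sets $K_1,\dots,K_Q$, with $Q+1\leq e^L$, whose union has a complement $K_0$ of measure at most $2^{1-t}$. Each $K_\alpha$ with $\alpha\geq1$ lies in a part $P_{j(\alpha)}$ and has a subspace $V_\alpha$ of dimension at most $4L$ with the following property. Every affine function $\ell\leq0$ on $P_{j(\alpha)}$ with gradient $u$ satisfies
\begin{equation}\label{eq:margin}
\ell\leq-\eta\max\{\dist(u,V_\alpha),\,e^{-2L}|u|\}\qquad\text{on }K_\alpha .
\end{equation}
\end{proposition}

\begin{proof}
We construct $t+1$ generations of polyhedra, starting with the parts as generation $0$. Let $D$ belong to a generation less than $t$. If $\gamma(D)<e^{-L}$, discard it. Otherwise write $D=\{x:\max_{a\in[n]}\psi_a(x)\leq1\}$, with one affine function $\psi_a$ for each facet, vanishing at the mean $m$ of $\gamma_D$. Add the core $\{\max_a\psi_a\leq1-s\}$ to the list of sets $K_\alpha$, and pass the polyhedra
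\[
\{x:1-s\leq\psi_a(x)\leq1,\ \psi_b(x)\leq\psi_a(x)\text{ for all }b\neq a\},\qquad a\in[n],
\]
to the next generation. They have disjoint interiors, cover the rest of $D$, and have at most $n+1$ facets.

All polyhedra have at most $q+t$ facets, and there are fewer than $(q+t)^{t+2}=e^{L/2}$ of them. By Corollary~\ref{cor:core}, generation $t$ has total measure at most $2^{-t}$. The discarded polyhedra have total measure at most $e^{-L/2}\leq2^{-t}$. The cores are disjoint because each lies in the interior of its polyhedron.

Finally, let $K_\alpha$ be the core of $D$ and let $V_\alpha$ be the thin space of $D$. If $\ell\leq0$ on $D$, then $\ell\leq s\ell(m)$ on $K_\alpha$. Lemma~\ref{lem:moments}(a) and (b) give \eqref{eq:margin} with $\eta=c_0s/2$.
\end{proof}

\section{Informative Queries}\label{sec:queries}

The goal of this section is to show that two queries reveal a noticeable fraction of the entropy of $J$. The bounds must hold for admissible measures regardless of how they arose, since we will apply them after many earlier queries.

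\begin{theorem}\label{thm:progress}
Let $\nu$ be admissible with $\nu(K_0)\leq0.01$, and let $X\sim\nu$. There is a query tree of depth at most two, with at most $\exp(L^C)$ leaves, whose answers $Y$ satisfy $I(J;Y)\geq L^{-C}H(J)$.
\end{theorem}

\subsection{Sparse Projections}
We first construct the second query. In the following lemma, $W$ should be thought of as a point in one fixed part, close to $X$ and with the same mean.

\begin{lemma}\label{lem:projection}
Let $X,W$ be random vectors with finite second moments and $\E|X-W|^2\leq R^2$, where $R\geq1$. Let $J\in[q]$ be a function of $X$, and let $\cI\subseteq[q]$ satisfy $\Pr[J\in\cI]\geq\frac14$. Suppose that for each $i\in\cI$ there is an affine function $\ell_i$, whose gradient $u_i$ has norm at most $1$, such that
\[
\ell_i(W)\leq0,\qquad\ell_i(X)\geq1\text{ whenever }J=i,\qquad\E\ell_i(X)\leq\E\ell_i(W)+0.01 .
\]
Then there is a hard query of size at most $(q+1)^{CR^8}$ whose answer $Y$ on input $X$ satisfies $I(J;Y)\geq cR^{-4}$.
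\end{lemma}

\begin{proof}
Put
\[
\bar u=\sum_{i\in\cI}\Pr[J=i]\,u_i,\qquad b=10R^2\bar u,\qquad M=21R^2,\qquad B=\lceil5\cdot10^4M^4\rceil .
\]
For each $z\in\mathbb Z_{\geq0}^{\cI}$ with $\|z\|_1\leq B$, let $p_z=\frac13\sum_iz_iu_i$ and
\[
\Phi_z(x)=\tfrac13\sum_iz_i\bigl(\ell_i(x+b)-\tfrac13\bigr)-\tfrac12|p_z|^2 .
\]
These at most $(q+1)^B$ affine functions form the query. It is a discretized dual problem for the projection of $x+b$ onto $\{\max_i\ell_i\leq\frac13\}$.

Let $z$ be the answer on input $X$, and put $\Delta=p_z-b$ and $\Delta_0=X-W$. Neither decreasing nor increasing $z_i$ by one can increase $\Phi_z(X)$, when that change is allowed. This gives
\begin{equation}\label{eq:opt}
\ell_i(X-\Delta)\geq\tfrac16\quad\text{if }z_i>0,\qquad\qquad
\ell_i(X-\Delta)\leq\tfrac12\quad\text{if }\|z\|_1<B .
\end{equation}
The first inequality and $\ell_i(W)\leq0$ imply
\begin{equation}\label{eq:angle}
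\inner{p_z,\Delta_0-\Delta}=\tfrac13\sum_iz_i\bigl(\ell_i(X-\Delta)-\ell_i(W)\bigr)\geq\tfrac1{18}\|z\|_1 .
\end{equation}

We use \eqref{eq:angle} in two ways. First, its left side equals $\inner{p_z,\Delta_0+b}-|p_z|^2$. Hence $|p_z|\leq|\Delta_0+b|$ and $\|z\|_1\leq5|\Delta_0+b|^2$. It follows that
\begin{equation}\label{eq:sparse}
\E|\Delta|^2\leq M^2\qquad\text{and}\qquad\Pr[\|z\|_1=B]\leq5M^2/B\leq10^{-4}M^{-2}.
\end{equation}
Second, substituting $p_z=\Delta+b$ gives
\[
\inner{b,\Delta}\leq\inner{b,\Delta_0}+\inner{\Delta,\Delta_0}-|\Delta|^2\leq\inner{b,\Delta_0}+\tfrac14|\Delta_0|^2 .
\]
Take expectations and divide by $10R^2$. By the assumption on the means, $\inner{\bar u,\E\Delta}\leq0.01+0.025$.

Define $F(i,z)=\inner{u_i,p_z-b}$ for $i\in\cI$ and $F(i,z)=0$ otherwise. We have just shown that $\E F(J^*,Y)\leq0.05$ for an independent copy $J^*$ of $J$. On the other hand, if $J\in\cI$ and $\|z\|_1<B$, then \eqref{eq:opt} gives
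\[
F(J,Y)=\ell_J(X)-\ell_J(X-\Delta)\geq\tfrac12 .
\]
In all cases $|F|\leq|\Delta|$. By \eqref{eq:sparse} and Cauchy--Schwarz,
\[
\E F(J,Y)\geq\tfrac12\bigl(\tfrac14-10^{-4}\bigr)-0.01\geq0.1 .
\]
Lemma~\ref{lem:test} now yields $I(J;Y)\geq(40M)^{-2}$.
\end{proof}

\subsection{Centered Cores}
Next we combine Lemma~\ref{lem:projection} with the margin \eqref{eq:margin}. The margin may be tiny along $V_\alpha$, but this space has small dimension and can be queried to high precision.

\begin{lemma}\label{lem:centered}
Let $\nu$ be admissible, and let $\alpha\geq1$ satisfy $\nu(P_{j(\alpha)})\leq\frac12$. Suppose that $\rho$ is a log-concave probability measure on $K_\alpha$ with $\KL(\rho\|\nu)\leq10L$, and that the means of $\rho$ and $\nu$ are at distance at most $\eta e^{-2L}/100$. Then there is a hard query of size at most $\exp(L^C)$ with $I(J;Y)\geq L^{-C}$ under $\nu$.
\end{lemma}

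\begin{proof}
Write $V=V_\alpha$, let $X\sim\nu$, and put $\bar x=\E X$. For $i\neq j(\alpha)$ choose a nonconstant affine function $\ell_i$ that is nonnegative on $P_i$ and nonpositive on $P_{j(\alpha)}$. Write its gradient as $u_i=v_i+r_i$ with $v_i\in V$ and $r_i\perp V$. Scale it so that $\max\{|r_i|,e^{-2L}|u_i|\}=1$. By \eqref{eq:margin} and the assumption on the means,
\begin{equation}\label{eq:sep}
\ell_i\leq-\eta\text{ on }K_\alpha\qquad\text{and}\qquad\ell_i(\bar x)\leq\E_\rho\ell_i+\eta/100\leq0 .
\end{equation}
Let $S=7\sqrt L/c_0$. Call $i$ \emph{wide} if $\ell_i(X)$ has standard deviation greater than $S$, and \emph{narrow} otherwise. One of these two classes, say $\cI$, satisfies $\Pr[J\in\cI]\geq\frac14$.

\emph{Case 1: $\cI$ is the wide class.}
Take an $e^{-2L}$-net of size $e^{O(L^2)}$ for the ball of radius $L$ around $\Pi_V\bar x$ in $V$. Let $Y$ be the net point nearest to $\Pi_VX$. This is the hard query given by the functions $\inner{y,x}-|y|^2/2$. Put $\hat\ell_i(y)=\ell_i(y+\Pi_{V^\perp}\bar x)$.

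By Fact~\ref{fact:adm}, the point $\Pi_VX$ lies outside the ball with probability at most $4/L$. Also, some $|\inner{r_i,X-\bar x}|$ exceeds $2\sqrt L$ with probability at most $2qe^{-2L}\leq1/L$. So, with probability at least $1-5/L$,
\[
|\hat\ell_i(Y)-\ell_i(X)|\leq3\sqrt L\qquad\text{for all }i\neq j(\alpha).
\]
Let $F(i,y)$ be the indicator that $i\in\cI$ and $\hat\ell_i(y)<-3\sqrt L$. Since $\ell_i\geq0$ on $P_i$, we have $\E F(J,Y)\leq5/L$. For each fixed wide $i$, Fact~\ref{fact:1d} and \eqref{eq:sep} give $\Pr[\ell_i(X)\leq-7\sqrt L]\geq c_0$. Therefore $\E F(J^*,Y)\geq\frac14(c_0-5/L)$. As $L$ is large, Lemma~\ref{lem:test} gives $I(J;Y)\geq c$.

\emph{Case 2: $\cI$ is the narrow class.}
Let $T$ be an invertible linear map that is the identity on $V^\perp$, preserves $V$, and gives $T\Pi_VX$ the identity covariance on $V$. In the coordinates $Tx$, the gradient of $\ell_i$ for $i\in\cI$ has squared norm
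\[
|r_i|^2+\operatorname{Var}\inner{v_i,X}\leq1+(S+1)^2\leq(S+2)^2 .
\]
By Fact~\ref{fact:adm}, couple $X$ with $W\sim\rho$ so that $\E|X-W|^2\leq20L$.

Let $\zeta$ be a coordinate of $x\mapsto T\Pi_V(x-\bar x)$ in an orthonormal basis of $V$. Under $\nu$ it has mean zero and variance one. The entropy inequality $\E_\rho\varphi\leq\KL(\rho\|\nu)+\log\E_\nu e^\varphi$ and Fact~\ref{fact:1d} give $c_0\E_\rho|\zeta|\leq10L+\log2$. Since $\rho$ is log-concave, Fact~\ref{fact:1d} also gives $\E_\rho\zeta^2\leq CL^2$. There are at most $4L$ such coordinates, so
\[
\E|T(X-W)|^2\leq CL^3 .
\]
Now use the coordinates $(S+2)\eta^{-1}Tx$ and the functions $(\ell_i+\eta)/\eta$. By \eqref{eq:sep}, the hypotheses of Lemma~\ref{lem:projection} hold with $R=CL^7$. That lemma provides the query.
\end{proof}

\subsection{Centering by Logistic Regression}
It remains to produce a centered core. We use the classical fact that the optimality conditions of logistic regression match first moments.

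\begin{lemma}\label{lem:logistic}
Let $\nu$ be admissible, and consider the indices $\alpha\in\{0,\dots,Q\}$ with $p_\alpha=\nu(K_\alpha)>0$. Let $\rho_\alpha$ be $\nu$ conditioned on $K_\alpha$. For every $\xi>0$ there is a soft query with these indices as answers and with the following property. If $p'_\alpha$ is the probability of the answer $\alpha$ and $\nu_\alpha$ is $\nu$ conditioned on this answer, then
\[
\sum_\alpha|p_\alpha-p'_\alpha|\leq\xi,\qquad\sum_\alpha p_\alpha\KL(\rho_\alpha\|\nu_\alpha)\leq L,
\]
and the means of $\rho_\alpha$ and $\nu_\alpha$ are at distance at most $\xi$ for every $\alpha$.
\end{lemma}

\begin{proof}
Let $\theta$ be the coefficient vector of a soft query, and let $s_\alpha(x)$ be its answer probabilities. For $X\sim\nu$, let $A$ be the index with $X\in K_A$, and put $\mathcal L(\theta)=-\E\log s_A(X)\geq0$. Then $\mathcal L(0)\leq\log(Q+1)\leq L$. A minimizer of $\mathcal L(\theta)+\delta|\theta|^2$ satisfies
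\[
\mathcal L(\theta)\leq L\qquad\text{and}\qquad|\nabla\mathcal L(\theta)|=2\delta|\theta|\leq2\sqrt{\delta L}.
\]
The components of this gradient are $p'_\alpha-p_\alpha$ and $p'_\alpha\E_{\nu_\alpha}X-p_\alpha\E_{\rho_\alpha}X$. For small $\delta$, this proves the statements about probabilities and means. Moreover, $d\rho_\alpha/d\nu_\alpha=p'_\alpha/(p_\alpha s_\alpha)$ on $K_\alpha$, so
\[
\sum_\alpha p_\alpha\KL(\rho_\alpha\|\nu_\alpha)=\mathcal L(\theta)-\KL(p\|p')\leq L.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:progress}]
Suppose first that $p=\nu(P_j)\geq0.1$ for some $j$. The hard query consisting of the zero function and the facet inequalities of $P_j$ decides whether $J=j$. It reveals at least the binary entropy $H_2(p)\geq p(1-p)\geq(1-p)/10$. This suffices, because
\[
H(J)\leq H_2(p)+(1-p)\log q\leq(1+10L)H_2(p).
\]

Now suppose that all parts have measure less than $0.1$. As $H(J)\leq L$, it is enough to reveal information $L^{-C}$. Ask the query of Lemma~\ref{lem:logistic} with $\xi=\eta e^{-2L}/100$, and call its answer $A'$. If $I(J;A')\geq10^{-5}$, we are done. Otherwise Lemma~\ref{lem:test} gives
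\[
\Pr[A'\neq0\text{ and }J=j(A')]\leq0.11 .
\]
By Markov's inequality, the answers $\alpha\neq0$ with $\nu_\alpha(P_{j(\alpha)})>\frac12$ have total probability at most $0.22$. Those with $\KL(\rho_\alpha\|\nu_\alpha)>10L$ have total probability at most $0.11$. The answer $0$ has probability at most $0.02$.

The remaining answers have total probability at least $\frac12$. For each of them, $\nu_\alpha$ is admissible and $\rho_\alpha$ is log-concave, so Lemma~\ref{lem:centered} applies. Ask its query as the second query. By the chain rule, the two answers together reveal information at least $\frac12L^{-C}$ about $J$.
\end{proof}

\section{Constructing the Decomposition}

We now iterate Theorem~\ref{thm:progress}, and then pass from partitions to functions.

\begin{proof}[Proof of Theorem~\ref{thm:partition}]
Let $\vartheta=L^{-C}$ be the factor in Theorem~\ref{thm:progress}. Starting from $X\sim\gamma$, build a query tree in rounds. At each current leaf of positive probability, the conditional law $\nu$ of $X$ is admissible. If $\nu(K_0)\leq0.01$, attach the tree of Theorem~\ref{thm:progress}. Otherwise do nothing. By Markov's inequality, the leaves of the second kind have total probability at most $100\gamma(K_0)$ in each round.

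Let $H_r$ be the conditional entropy of $J$ given the answers of the first $r$ rounds. The entropy at every leaf is at most $L$, so
\[
H_{r+1}\leq(1-\vartheta)H_r+100\vartheta L\gamma(K_0).
\]
For $r=\lceil L/\vartheta\rceil$ this gives $H_r\leq Le^{-L}+200L2^{-t}\leq\eps/2$, by the choice of the parameters in \eqref{eq:param}.

Label each leaf with the most likely value of $J$. Every probability vector $p$ satisfies $1-\max_jp_j\leq-\log\max_jp_j\leq H(p)$. So the tree errs with probability at most $\eps/2$. It has at most $\exp(rL^C)$ leaves, which is $\exp(\log^{O(1)}(q/\eps))$. Lemma~\ref{lem:flatten} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $f_j$ be the affine function that agrees with $f$ on $P_j$. Apply Theorem~\ref{thm:partition} with $\eps/2$, and put
\begin{equation}\label{eq:gh}
g=\max_{a\in[N]}\bigl(\Lambda\ell_a+f_{\pi(a)}\bigr),\qquad h=\max_{a\in[N]}\Lambda\ell_a .
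\end{equation}
If $a$ is the unique maximizer of $\ell_a(x)$ and $x\in P_{\pi(a)}$, then $g(x)-h(x)=f(x)$ for all sufficiently large $\Lambda$. Hence $\gamma(\{f\neq g-h\})\leq\eps$ for large $\Lambda$.
\end{proof}

\begin{corollary}\label{cor:other}
Let $f\colon\R^d\to\R$ be a CPWL function with $q\geq2$ convex pieces, and let $0<\eps\leq\frac12$. Each of the following can be achieved by convex CPWL functions $g,h$.
\begin{enumerate}
\item[(a)] If a probability measure $\mu$ has density at most $D$ with respect to a Gaussian measure, then $\mu(\{f\neq g-h\})\leq\eps$ with $\exp(\log^C(qD/\eps))$ pieces.
\item[(b)] In any given ellipsoid, $f=g-h$ on all but an $\eps$ fraction of the volume, with $\exp(\log^C(qd/\eps))$ pieces.
\item[(c)] If $f$ is $1$-Lipschitz and $\gamma$ is standard, then $\|f-(g-h)\|_{L^2(\gamma)}\leq\eps$ with $\exp(\log^C(q/\eps))$ pieces.
\end{enumerate}
\end{corollary}

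\begin{proof}
For (a), apply Theorem~\ref{thm:main} with $\eps/D$. By Stirling's formula, the uniform measure on the ball of radius $\sqrt d$ has density $O(\sqrt d)$ with respect to $\gamma$, which gives (b).

For (c), apply Theorem~\ref{thm:partition} with error $\delta$, and change $\pi$ so that it only uses parts of measure at least $\delta/q$. Then \eqref{eq:gh} gives $\gamma(\{f\neq g-h\})\leq3\delta$ for large $\Lambda$. For each part in use, $f-f_j$ is $2$-Lipschitz and vanishes on a set of measure at least $\delta/q$. Gaussian concentration gives $\|f-f_j\|_{L^4(\gamma)}\leq C\sqrt{\log(q/\delta)}$. By \eqref{eq:gh}, we have $|f-(g-h)|\leq\max_a|f-f_{\pi(a)}|$ everywhere. Cauchy--Schwarz now bounds the $L^2$ error by $C(q\delta)^{1/4}\sqrt{\log(q/\delta)}$. Take $\delta=(\eps/q)^{C'}$ with $C'$ large.
\end{proof}

\section{Polynomially Many Pieces Do Not Suffice}\label{sec:lower}

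In this section we prove Theorem~\ref{thm:lower}. A convex function resolves the coordinates of a point in some order, much as a decision tree does. We play a decision tree adversary against this order. Constants may now depend on $d$, and the parameter $m$ tends to infinity. The \emph{$i$-width} of a set is the length of its projection to the $i$-th axis.

\subsection{The Function}
We start from Savick\'y's example \cite{Sav}, with a proof for completeness.

\begin{lemma}\label{lem:adversary}
Let $r\geq1$, $d=4^r$ and $k=3^r$. There is a partition of $\{0,1\}^d$ into subcubes that each fix $k$ coordinates, with the following property. An adversary can answer requests for coordinates so that, until all $d$ have been requested, the inputs consistent with the answers do not lie in one subcube of the partition.
\end{lemma}

\begin{proof}
Consider the gate whose value is $y_0$, unless $y_1=y_2=y_3$, in which case its value is $y_1$. Its domain splits into eight subcubes that fix three coordinates and on which it is constant. Two are given by $y_1=y_2=y_3$. The other six fix $y_0$ and require $(y_i,y_{i+1})=(0,1)$ for one cyclic index $i\in\{1,2,3\}$. Composing $r$ levels of this gate gives a Boolean function that is constant on the parts of a partition of the required form.

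At one gate, the adversary answers $0$ for $y_0$ and $1$ for the other inputs. The exception is when the first three requests are $y_1,y_2,y_3$ in some order: then the third answer is $0$. After three answers, the last input can still give the gate either value. Use this strategy at every gate, treating an input as requested when the last variable below it is requested. Then the composed function stays undetermined until the last request.
\end{proof}

Let $U=[0,1]^d$. Divide each axis into $m$ equal intervals and label each interval with a bit. This defines a map $b\colon U\to\{0,1\}^d$ whose coordinate $b_i$ depends only on $x_i$.

\begin{lemma}\label{lem:labels}
The labels can be chosen so that the following holds uniformly as $m\to\infty$. If $S\subseteq U$ is a convex body of $i$-width at least $m^{-2/3}$, and $A$ is defined by prescribing some bits other than $b_i$, then $\int_{S\cap A}(-1)^{b_i}\,dx=o(\vol S)$.
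\end{lemma}

\begin{proof}
Choose the labels independently and uniformly. First consider a segment of $i$-width at least $m^{-3/4}$, parametrized by $[0,1]$. For each coordinate, the times at which it passes from one interval to the next form an arithmetic progression with at most $m$ terms. Round the first term and the difference of each progression to multiples of $m^{-4}$. This changes the grid cell visited only on a set of times of measure $O(m^{-2})$, and leaves $m^{O(d)}$ possible itineraries.

Fix an itinerary, the prescription defining $A$, and all labels on the other axes. The time average of $\mathbf 1_A(-1)^{b_i}$ is then a sum of independent signs, with weights $O(m^{-1/4})$ of total at most one. By Hoeffding's inequality, it exceeds $m^{-1/12}$ in absolute value with probability at most $2\exp(-cm^{1/12})$. A union bound gives labels for which the average is $o(1)$ on all such segments.

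Now let $\Xi$ be a chord of $S$ of the same $i$-width as $S$, and let $\delta=m^{-1/12}$. The subset $(1-\delta)S+\delta\Xi$ has volume at least $(1-d\delta)\vol S$. Each of its points lies on a chord of $S$ parallel to $\Xi$ of $i$-width at least $m^{-3/4}$. Integrating over the chords parallel to $\Xi$ proves the lemma.
\end{proof}

Fix such labels. The preimage under $b$ of a subcube from Lemma~\ref{lem:adversary} consists of at most $m^k$ \emph{boxes}. Each box has $k$ \emph{short} sides of length $1/m$, and its other sides have length one. Choose distinct positive numbers $\lambda_B$ for the boxes $B$. Put
\[
f(x)=\lambda_B\dist(x,\partial B)\quad\text{on }B,\qquad f(x)=0\quad\text{outside }U .
\]
This is a CPWL function with at most $q=\lceil Cm^k\rceil$ convex pieces. No affine function agrees with $f$ on sets of positive volume in two different boxes.

\subsection{Sections of a Convex Function}
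For a convex function $\phi$ on $\R^d$ and $s\geq0$, define
\[
M_s(x)=\{v:\|v\|_\infty\leq1/d,\ \phi(x+v)+\phi(x-v)-2\phi(x)\leq s\}.
\]
These sets are compact, convex and symmetric. They increase with $s$, satisfy $M_{2s}(x)\subseteq2M_s(x)$, and have nonempty interior for $s>0$. Their widths are concave in $s$, and continuous at $s=0$ by compactness. Put $S(x,s)=x+\frac18M_s(x)$.

\begin{lemma}\label{lem:vitali}
\begin{enumerate}
\item[(a)] If $y\in S(x,s)$, then $\frac14M_s(x)\subseteq M_s(y)\subseteq4M_s(x)$.
\item[(b)] Let $0<\theta\leq\frac18$. Every family of sets $x+\theta M_s(x)$ with bounded parameters $s>0$ has a countable disjoint subfamily whose $33$-fold dilates, taken about their centers, cover all centers of the family.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose only that $y-x\in\frac12M_s(x)$. After subtracting a supporting affine function at $x$, we have $0\leq\phi\leq s$ on $x+M_s(x)$. For $v\in M_s(x)$, the points $y\pm v/2$ lie in this set. So $v/2\in M_{2s}(y)$, and $v/4\in M_s(y)$. This is the first inclusion in (a). If $y\in S(x,s)$, it shows that $x-y\in\frac12M_s(y)$, and exchanging $x$ and $y$ gives the second inclusion.

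For (b), select disjoint sets greedily, going through the dyadic ranges of $s$ in decreasing order. Every member $y+\theta M_{s'}(y)$ then meets a selected set $x+\theta M_s(x)$ with $s'\leq2s$, say at a point $z$. By (a),
\[
M_{s'}(y)\subseteq4M_{s'}(z)\subseteq8M_s(z)\subseteq32M_s(x).
\]
Hence $y-x\in33\theta M_s(x)$.
\end{proof}

\subsection{The Adversary Argument}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that $\gamma(\{f\neq g-h\})\leq\eps$, and let $\phi=g+h$ have $N$ pieces. We show that $N\geq cm^{d/2}$ if $\eps=\eps(d)$ is small and $m$ is large. Then $g$ or $h$ has at least $cm^{d/4}$ pieces. Since $q=O(m^k)$ and $d/k=(4/3)^r$ is unbounded, this proves the theorem.

\emph{Step 1: good points.}
A \emph{cell} is a full-dimensional intersection of $U$ with a region of $\phi$. On a cell, $g-h$ is affine. So, up to a null set, the points of the cell where $f=g-h$ lie in a single box. Call $x$ \emph{good} if it is interior to a cell $R$ and to a box $B$ such that
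\[
\vol(R\cap B)\geq\tfrac12\vol R,\qquad\vol R\geq\eps/N,\qquad x\in o_R+(1-\eps)(R-o_R),
\]
where $o_R$ is the centroid of $R$. The set $Z_0$ of the other points of $U$ has volume at most $C\eps$.

Let $x\in[1/d,1-1/d]^d$ be good. The volume of $R$ is at least $1/d$ times the product of its $i$-width and its largest section orthogonal to the $i$-th axis. So $R$ has width at most $2d/m$ in each short direction of $B$. Since $x+M_0(x)\subseteq R$, the same holds for $M_0(x)$. Moreover, $-(R-o_R)\subseteq d(R-o_R)$ implies $\frac\eps d(R-o_R)\subseteq M_0(x)$. Therefore
\begin{equation}\label{eq:vol}
\vol M_0(x)\geq(\eps/d)^d\,\eps/N .
\end{equation}

\emph{Step 2: points surrounded by good points.}
Fix $s_0>0$ so large that $M_{s_0}(x)=[-1/d,1/d]^d$ for all $x\in U$. Put $\beta_t=(5\cdot264^d)^{-t}$ and $\lambda=\beta_d/2$. Given $Z_l$, consider the points $x\in U$ for which $Z_l$ has density greater than $\lambda$ in some $S(x,s)$ with $0<s\leq s_0$. By Lemma~\ref{lem:vitali}(b), these points and $Z_l$ lie in a measurable set $Z_{l+1}$ of volume at most $(1+33^d/\lambda)\vol Z_l$. If $\eps$ is small enough, there is thus a point $x_0\notin Z_{d+1}$ within distance $1/32$ of the center of $U$.

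\emph{Step 3: the game.}
Let $w=m^{-1/2}$. For $t=0,\dots,d$ we construct $x_t$, a parameter $0<s_t\leq s_0$, and a set $F_t$ of $t$ coordinates answered by the adversary. Write $S_t=S(x_t,s_t)$, and let $A_t$ be the set of points whose bits agree with the answers. We maintain three properties:
\begin{enumerate}
\item[(i)] $x_t\notin Z_{d+1-t}$;
\item[(ii)] the $i$-width of $M_{s_t}(x_t)$ is at most $4^tw$ for $i\in F_t$, and at least $4^{-t}w$ for $i\notin F_t$;
\item[(iii)] $A_t$ has density at least $\beta_t$ in $S_t$.
\end{enumerate}
They hold for $t=0$. We will choose $x_{t+1}\in S_t$, so all the $S_t$ lie in $[5/16,11/16]^d$, where Step~1 applies.

Let $t<d$. By (i) and (iii), the set $G=(A_t\cap S_t)\setminus Z_{d-t}$ has volume at least $\frac12\beta_t\vol S_t$. Let $x\in G$. It is good, and its box has a short direction outside $F_t$ by Lemma~\ref{lem:adversary}. In this direction $M_0(x)$ has width at most $2d/m<4^{-t-1}w$. By Lemma~\ref{lem:vitali}(a), all widths of $M_{s_t}(x)$ outside $F_t$ are at least $4^{-t-1}w$. So there is $s(x)\in(0,s_t]$ for which the smallest width of $M_{s(x)}(x)$ outside $F_t$ equals $4^{-t-1}w$. Its widths in $F_t$ are at most $4^{t+1}w$.

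The sets $x+\frac1{264}M_{s(x)}(x)$ with $x\in G$ lie in $x_t+M_{s_t}(x_t)$. By Lemma~\ref{lem:vitali}(b), the set $G$ is covered by sets $S(x,s(x))$ with $x\in G$ and total volume at most $264^d\vol S_t$. In one of them, $A_t$ has density at least $\beta_t/(2\cdot264^d)$. Take it as $S_{t+1}$, and request from the adversary a coordinate outside $F_t$ of smallest width. Then (i) and (ii) hold for $t+1$. By Lemma~\ref{lem:labels}, the new answer halves the density up to $o(1)$, which gives (iii).

At the end, $x_d$ is good and all widths of $M_0(x_d)$ are at most $4^dw$. By \eqref{eq:vol}, we obtain $N\geq cm^{d/2}$.
\end{proof}

\section{Outlook}

For Gaussian inputs, Theorems~\ref{thm:main} and~\ref{thm:lower} place the answer to Problem~\ref{prob} above every polynomial and below a quasi-polynomial. The best exponent of the logarithm remains open. A more fundamental question is whether the distribution matters.

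\begin{problem}
Does Theorem~\ref{thm:partition} hold for every log-concave probability measure with a density? Does it even hold for every absolutely continuous probability measure?
\end{problem}

Our proof uses the Gaussian measure in Section~\ref{sec:cores} and in Fact~\ref{fact:adm}. Corollary~\ref{cor:core} fails for the uniform measure on a cube, as the cube itself shows, so an extension would need a substitute for the cores. Finally, the queries are built from logistic regression, nets and projections. It would be interesting to turn them into an algorithm that finds $g$ and $h$ in quasi-polynomial time.

\end{document}
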